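# Minimax rates at the confluent limits of Jacobi-type inverse problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the parameters of a Jacobi-type inverse problem grow, its eigenfunctions become Laguerre or Hermite polynomials, and its polynomially decaying singular values can become geometric. We study these limit problems in Gaussian white noise. The loss is $L^p(\mu)$, $1<p<\infty$, and the target is the image of an $L^\pi(\mu)$ function under the associated semigroup. Under the strict hypercontractivity condition, the minimax exponent is a harmonic measure, which we compute in closed form. For Hermite polynomials and singular values of exactly geometric order, we obtain the risk up to constants, with one further restriction when $p<2$. We also find the exponent over a union of two balls. For $p\ge2$, it is strictly smaller than both individual exponents whenever the balls are incomparable in the hypercontractive order. Finally, for an explicit family of Jacobi-type problems and $p\le\pi<\infty$, these exponents are the ones obtained when the Jacobi parameter $\beta$ tends to infinity before the noise tends to zero. It follows that the known Jacobi rates cannot hold uniformly in $\beta$.

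*Key words and phrases:* statistical inverse problems, minimax estimation, adaptation, orthogonal polynomials, harmonic measure.

## 1. Motivation

Suppose that $Kf$ is observed in white noise of level $\varepsilon$, and that the eigenfunctions of $K^*K$ are the orthonormal polynomials of a measure $\mu$. Willer (2009) treated the Jacobi measure of type $(\alpha,\beta)$ with singular values $b_k\asymp k^{-\nu}$. His lower bound matches the upper bound of Kerkyacharian, Petrushev, Picard and Willer (2007). For large enough smoothness $\sigma$, the minimax $L^p(\mu)$ error over a needlet Besov ball $B^\sigma_{\pi,r}$ is, up to logarithms, $\varepsilon$ to the power

$$\min\Big\{\frac{\sigma}{\sigma+\nu+1/2},\ \min_{\gamma\in\{\alpha,\beta\}}\frac{\sigma-2(1+\gamma)(1/\pi-1/p)}{\sigma+\nu+2(1+\gamma)(1/2-1/\pi)}\Big\}.\tag{1}$$

One estimator attains this exponent without knowing $\sigma$ or $\pi$.

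These results concern fixed $\alpha,\beta,\nu,\sigma$. We ask how much of them survives when the parameters are large. As $\beta\to\infty$, rescaled Jacobi polynomials tend to Laguerre polynomials, and as $\alpha=\beta\to\infty$ they tend to Hermite polynomials. Singular values such as $(1+k/\beta)^{-2t\beta}$ decay polynomially for each $\beta$, but tend to $e^{-2tk}$. The limit problems include the backward Laguerre and Ornstein–Uhlenbeck equations. We determine their minimax exponents, and show that neither formula (1) nor adaptation passes to the limit.

### 1.1 Relation to the theory of inverse problems

Geometrically ill-posed problems are well understood for quadratic loss over ellipsoids aligned with the singular value decomposition (SVD). See Tsybakov (2000) and Cavalier, Golubev, Lepski and Tsybakov (2004). This is the case $p=\pi=2$ below. For recent work on recovery from noisy Hermite coefficients, over classes defined by coefficient norms, see Solodky and Volynets (2026).

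When $\pi\ne2$, our classes are not described by the sizes of their coefficients. Laguerre and Hermite expansions converge throughout $L^q(\mu)$ only for $q=2$ (Pollard (1948)). For $q>2$, the norms of the Hermite polynomials grow geometrically (Larsson-Cohn (2002)).

Three lines of work come closest to ours.

* Krein and Prozorovskaya (1960) obtain Hölder stability for backward analytic semigroups from a harmonic measure in the complex time variable.
* Escauriaza, Kenig, Ponce and Vega (2016) prove convexity estimates for heat flows in $L^2$ with Gaussian weights.
* For finite-dimensional problems with $p\le2\le\pi$, Juditsky and Nemirovski (2018) construct nearly minimax linear estimators by convex programming.

To our knowledge, the minimax exponents for $\pi\ne2$ and for unions of balls have not been determined before.

### 1.2 Main tools

We replace needlets by a Cauchy transform. It represents the loss, the regularity class and the observation by three discs in the complex plane. The two-constants theorem then gives both the upper bound and, by duality, the lower bound. The logarithmic factors come from a dilated Hermite basis, in which two of the discs are concentric.

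The reduction to a modulus of continuity follows Donoho (1994), and Cai and Low (2004) for unions of convex sets. The action of Möbius maps on Gaussian functions is classical (Howe (1988)). Our duality argument is in the spirit of the Bernstein–Walsh theorem.

Section 2 states the results, Section 3 presents the tools, and Section 4 proves the theorems. Two estimates on Hermite functions are proved in Section 5.

## 2. Main results

### 2.1 Model and assumptions

We consider two cases.

* *Laguerre:* $\mu(dx)=x^\alpha e^{-x}dx/\Gamma(\alpha+1)$ on $(0,\infty)$, with $\alpha>-1$. Set $d=2$.
* *Hermite:* $\mu(dx)=\varphi(x)dx$ is the standard Gaussian measure. Set $d=1$.

Let $(P_k)$ be the orthonormal polynomials, $\|\cdot\|_q$ the norm of $L^q(\mu)$, and $\langle f,g\rangle=\int fg\,d\mu$. The conjugate exponent of $q$ is $q'$. Polynomials are dense in $L^q(\mu)$ for $q<\infty$, so a function in $L^q(\mu)$, $q>1$, is determined by its coefficients.

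Define $T_sP_k=e^{-dsk}P_k$. By the Hille–Hardy and Mehler formulas, $T_s$ is a symmetric Markov operator.

**Operator and noise.** In the SVD basis, we observe

$$y_k=b_k\langle f,P_k\rangle+\varepsilon\xi_k,\qquad k\ge0,\tag{2}$$

where the $\xi_k$ are independent standard normal variables. We assume that $b_k>0$ and $b_k=e^{-dtk+o(k)}$ for some $t>0$. The basic example is $K=T_t$. We write $\|Kf\|^2=\sum b_k^2\langle f,P_k\rangle^2$.

**Regularity and loss.** For $s,M>0$ and $1<\pi\le\infty$, put

$$W^s_\pi(M)=\{T_sg:\ \|g\|_\pi\le M\}\cap L^2(\mu).$$

For $1<p<\infty$, the minimax risk over a set $\mathcal W$ is

$$R_\varepsilon(\mathcal W)=\inf_{\hat f}\sup_{f\in\mathcal W}E_f\|\hat f-f\|_p^p .$$

Let $\ell_q=\frac12\log(q-1)$, with $\ell_1=-\infty$ and $\ell_\infty=+\infty$. We assume throughout that

$$s+\ell_\pi>\ell_p.\tag{3}$$

This is the strict form of the hypercontractivity condition of Nelson (1973). Constants may depend on all fixed parameters, but not on $\varepsilon$.

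### 2.2 Minimax rates

Set

$$\kappa=\tanh(s+t)\tanh(s+t+\ell_\pi),\qquad I(m)=\int_0^m\frac{dx}{1-\kappa x^2},$$

$$m_1=\frac{\tanh t}{\tanh(s+t)},\qquad m_2=\frac{\tanh(t+\ell_p)}{\tanh(s+t+\ell_\pi)},$$

with the convention that $m_2=0$ if $t+\ell_p\le0$.

**Theorem 1.** *Assume (3). In both the Laguerre and Hermite cases, $R_\varepsilon(W^s_\pi(M))=\varepsilon^{p\zeta+o(1)}$ as $\varepsilon\to0$, where*

$$\zeta=1-\frac{I(m)}{I(1)},\qquad m=\max(m_1,m_2).\tag{4}$$

When $\kappa>0$, which is automatic for $p\ge2$, this reads

$$\zeta=1-\frac{\operatorname{artanh}(m\sqrt\kappa)}{\operatorname{artanh}\sqrt\kappa}.$$

**Theorem 2.** *In the Hermite case, assume (3), $\kappa>0$ and $b_k\asymp e^{-tk}$. Put $n=\log(1/\varepsilon)$. Then, as $\varepsilon\to0$,*

$$R_\varepsilon(W^s_\pi(M))^{1/p}\asymp\varepsilon^\zeta\,n^{(1-\zeta)(\frac14-\frac1{2\pi})}N(n),$$

*where*

$$N(n)=\begin{cases}n^{-1/4}&\text{if }m_1\ne m_2,\\ n^{\frac1{2p}-\frac14}&\text{if }m_1=m_2,\ p<4,\\ n^{-1/8}(\log n)^{1/4}&\text{if }m_1=m_2,\ p=4,\\ n^{-\frac1{6p}-\frac1{12}}&\text{if }m_1=m_2,\ p>4.\end{cases}$$

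To treat two balls, let $D_q$ be the open disc whose diameter is the real interval $(-1/(q-1),1)$, for $1<q\le\infty$. Put

$$\Delta=\{|z|<e^{2t}\},\qquad S_i=e^{-2s_i}D_{\pi_i},\qquad S=S_1\cup S_2.$$

Condition (3) for $(s_i,\pi_i)$ says that $\bar S_i\subset D_p$.

For $z\notin\bar S$, let $u_S(z)$ be the probability that planar Brownian motion started at $z$ leaves $\Delta$ before meeting $\bar S$. Thus $u_S$ is the harmonic measure of $\partial\Delta$ in $\Delta\setminus\bar S$, and equals $1$ outside $\Delta$. Define

$$\zeta(S)=\min_{z\notin D_p}u_S(z).$$

**Theorem 3.** *In either case, let $(s_1,\pi_1)$ and $(s_2,\pi_2)$ satisfy (3). Then*

$$R_\varepsilon\big(W^{s_1}_{\pi_1}(M)\cup W^{s_2}_{\pi_2}(M)\big)=\varepsilon^{p\zeta(S)+o(1)}.$$

*Moreover, $\zeta(S)<\min\{\zeta(S_1),\zeta(S_2)\}$ whenever*

$$s_1<s_2,\qquad s_1+\ell_{\pi_1}>s_2+\ell_{\pi_2},\qquad s_1+t+\ell_{\pi_1}>0.\tag{5}$$

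The first two inequalities in (5) say that neither disc contains the other. This is what we mean by incomparable balls. The third is automatic when $p\ge2$.

### 2.3 Comparison with other inverse problems

For fixed Jacobi parameters, the exponent over a union of two Besov balls is the smaller of their exponents. Under (5), no estimator attains even the slower of the two rates on both balls, and the loss is a power of $\varepsilon$. This already happens for quadratic loss, with $\pi_1=\infty$, $\pi_2=2$ and any $s_1<s_2$.

Formula (4) has two branches, like (1). If $\pi>p>2$ and $s,t\to0$ with fixed ratio, it tends to

$$\min\Big\{\frac s{s+t},\ \frac{1/p-1/\pi}{1/2-1/\pi}\Big\}.$$

These are limiting forms of the regular and sparse exponents in (1). For positive $s,t$, however, both branches depend on $\pi$ through $\kappa$.

For example, take $p=2$ and $s=t=1$. Then $\zeta=1/2$ for $\pi=2$, whereas $\zeta\approx0.559$ for $\pi=\infty$. Coordinatewise filtering or thresholding in the SVD basis cannot achieve this gain.

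**Corollary 1.** *In the Hermite case, assume (3), $p=2$ and $\pi\ne2$. Put $s_*=s+\min(0,\ell_\pi)$. Every estimator of the form $\sum_k\phi_{k,\varepsilon}(y_k)P_k$ has maximal risk at least $\varepsilon^{2s_*/(s_*+t)+o(1)}$ over $W^s_\pi(M)$, and $s_*/(s_*+t)<\zeta$.*

### 2.4 Application to Jacobi-type problems

Fix $\alpha>-1/2$. Let $\mu_\beta$ be the Jacobi probability measure of type $(\alpha,\beta)$, with orthonormal polynomials $P_{k,\beta}$. Define

$$J_\beta^sP_{k,\beta}=(1+k/\beta)^{-2s\beta}P_{k,\beta}.$$

The operator $K=J^t_\beta$ is of Jacobi type, with $\nu=2t\beta$. Let $R_{\varepsilon,\beta}$ be its minimax $L^p(\mu_\beta)$ risk over

$$\bigcup_{i=1,2}\{J^{s_i}_\beta g:\ \|g\|_{L^{\pi_i}(\mu_\beta)}\le M\}\cap L^2(\mu_\beta).$$

The two balls may coincide.

**Theorem 4.** *Let $\pi_1,\pi_2<\infty$, and assume (3) for both balls. Then*

$$\liminf_{\beta\to\infty}R_{\varepsilon,\beta}\ge\varepsilon^{p\zeta(S)+o(1)}.$$

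*If $p\le\min(\pi_1,\pi_2)$, then also $\limsup_{\beta\to\infty}R_{\varepsilon,\beta}\le\varepsilon^{p\zeta(S)+o(1)}$. For a single ball with $\pi<2$, we have $\zeta<s/(s+t)$.*

Consider a single ball with $p\le\pi<2$ and $s>1/\pi-1/2$. For fixed $\beta$ it is a ball of a Jacobi potential space, and is bounded in $B^{2s\beta}_{\pi,\infty}$ (see Kyriazis, Petrushev and Xu (2008) for these spaces). The needlet upper bound applies for large $\beta$, and its exponent (1) tends to $s/(s+t)$.

Nevertheless, Theorem 4 excludes every bound $R_{\varepsilon,\beta}\le C\varepsilon^{p\theta}$ with $\theta>\zeta$ and $C$ independent of large $\beta$. For $p=\pi=3/2$ and $s=t=1/2$, the exponents (1) tend to $1/2$, while $\zeta\approx0.465$. Theorem 4 concerns the iterated limit only. We do not determine the risk when $\beta$ is comparable to $\log(1/\varepsilon)$.

## 3. Construction and properties of the transform

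### 3.1 Construction

In the Hermite case we treat even and odd functions separately. The parity projections are contractions of every $L^q(\mu)$ and commute with $T_s$. There are thus three *components*: the Laguerre space, the even Hermite space and the odd Hermite space. Their orthogonal bases are, respectively,

$$L_k=L_k^{(\alpha)}(x),\qquad L_k=L_k^{(-1/2)}(x^2/2),\qquad L_k=xL_k^{(1/2)}(x^2/2),$$

where $L_k^{(\alpha)}$ is the classical Laguerre polynomial. Set $\alpha=-1/2$ and $\alpha=1/2$ in the last two components. Then

$$\|L_k\|_2^2=(\alpha+1)_k/k!,\qquad T_sL_k=\chi_se^{-2sk}L_k,$$

where $\chi_s=e^{-s}$ in the odd component and $\chi_s=1$ otherwise.

The generating function $\sum z^kL_k$ is

$$E_z=(1-z)^{-\alpha-1}\exp\Big(-\frac{zX}{1-z}\Big)L_0,$$

where $X=x$ in the Laguerre case and $X=x^2/2$ in the Hermite case (Szegő (1975), Chapter 5).

The condition $\operatorname{Re}\frac z{1-z}>-1/q$ is equivalent to $z\in D_q$. Hence $z\mapsto E_z$ is holomorphic from $D_q$ to complex $L^q(\mu)$, for $1<q\le\infty$. By analytic continuation,

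$$\langle E_z,L_k\rangle=z^k\|L_k\|_2^2\qquad(z\in D_q).\tag{6}$$

For $f$ in one component, define

$$f_k=\frac{\langle f,L_k\rangle}{\|L_k\|_2^2},\qquad \mathcal Cf(w)=\sum_{k\ge0}f_kw^{-k-1}.$$

Comparison of coefficients gives

$$\mathcal CE_z(w)=\frac1{w-z},\qquad \mathcal C(T_sg)(w)=\chi_se^{2s}\,\mathcal Cg(e^{2s}w).\tag{7}$$

Contour integrals are normalized so that $\oint dz/z=1$.

**Lemma 1.** *Let $f\in L^q(\mu)$ belong to one component, with $1<q\le\infty$.*

1. *$\mathcal Cf$ extends holomorphically outside $\bar D_q$. On each closed set disjoint from $\bar D_q$, it is bounded by $C\|f\|_q$.*
2. *If $\mathcal Cf$ extends holomorphically on and outside a circle $\Gamma\subset D_p$, then $\|f\|_p\le C_\Gamma\sup_\Gamma|\mathcal Cf|$.*

*Proof.* For part 1 we may assume $q<\infty$, since $\bar D_q$ decreases to $\bar D_\infty$. We have $z\notin\bar D_q$ if and only if $1/z\in D_{q'}$. Thus $G(z)=\langle f,E_{1/z}\rangle$ is holomorphic outside $\bar D_q$, and is locally bounded by $C\|f\|_q$. Near infinity,

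$$G(z)=\sum f_k\|L_k\|_2^2z^{-k}.$$

The hypergeometric function $F(z)=\sum z^k/\|L_k\|_2^2={}_2F_1(1,1;\alpha+1;z)$ is holomorphic on $\mathbb C\setminus[1,\infty)$. Let $\Gamma'$ be a circle concentric with $D_q$ and slightly larger. For large $w$, termwise integration gives

$$\mathcal Cf(w)=\frac1w\oint_{\Gamma'}G(z)F(z/w)\frac{dz}z.$$

If $w$ is outside $\Gamma'$ and $z\in\Gamma'$, then $w$ is not on the segment $[0,z]$, so $z/w\notin[1,\infty)$. The formula therefore gives the extension and the bound.

For part 2, (6) shows that $\oint_\Gamma\mathcal Cf(z)E_z\,dz$ has the same coefficients as $f$. The two functions are equal, and $\|E_z\|_p$ is bounded on $\Gamma$. ∎

By Lemma 1, (7) and Montel's theorem, $T_s:L^\pi(\mu)\to L^p(\mu)$ is bounded and compact under (3).

### 3.2 Properties of the harmonic measure

For small real $\eta$, obtain $S^\eta$ and $\Delta^\eta$ by adding $\eta$ to all radii. Let $u^\eta$ be the corresponding harmonic measure. We use three standard facts.

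**Two constants.** Let $\phi$ be holomorphic near the closure of $\Delta\setminus\bar S$. Suppose that $|\phi|\le a_0$ on $\partial S\cap\bar\Delta$ and $|\phi|\le a_1$ on $\partial\Delta\setminus S$. Then

$$|\phi|\le a_0^{1-u_S}a_1^{u_S}\quad\text{on }\Delta\setminus\bar S.$$

This follows from the subharmonicity of $\log|\phi|$ (Ransford (1995), Section 4.3). It also applies to the perturbed discs.

**Continuity.** The map $(z,\eta)\mapsto u^\eta(z)$ is continuous at $(z,0)$ for $z\notin\bar S$. Indeed, Brownian motion crosses a circle immediately upon reaching it, so the hitting and exit times are almost surely continuous in the starting point and radii. A tie requires a visit to the finite set $\partial\Delta\cap\partial S$, which has probability zero.

**Strict monotonicity.** Since $\bar S$ is star-shaped about $0$ and $S$ meets $\Delta$, we have $0<u_S<1$ on $\Delta\setminus\bar S$. If $S'\subset S$ is a disc of the form $e^{-2s}D_\pi$ and $(S\setminus\bar S')\cap\Delta\neq\emptyset$, then

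$$u_S<u_{S'}\quad\text{on }\Delta\setminus\bar S.\tag{8}$$

Indeed, $\Delta\setminus\bar S'$ is connected. Brownian motion therefore has positive probability of visiting $S$ and then leaving $\Delta$, without meeting $\bar S'$.

Since $1\in\Delta\setminus D_p$, we have $0<\zeta(S)<1$ under (3), and the minimum defining $\zeta(S)$ is attained in $\Delta$.

**Lemma 2.** *Under (3), $\zeta(e^{-2s}D_\pi)$ is given by (4).*

*Proof.* The map

$$w=\tanh(s+t)\,\frac{e^{2t}+z}{e^{2t}-z}$$

sends $\Delta$ to the right half-plane and $e^{-2s}D_\pi$ to the disc with diameter $(\kappa,1)$. It sends $D_p$ to the disc with diameter $(a,1/m_1)$, where $a=\tanh(s+t)\tanh(t+\ell_p)<\kappa$.

Define

$$V(w)=\begin{cases}\frac1{2\omega}\log\big|\frac{w+\omega}{w-\omega}\big|&\text{if }\kappa=\omega^2>0,\\ \operatorname{Re}(1/w)&\text{if }\kappa=0,\\ \frac1{2\omega}\arg\frac{w+i\omega}{w-i\omega}&\text{if }\kappa=-\omega^2<0.\end{cases}$$

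This function is bounded and harmonic in the image of $\Delta\setminus\bar S$. It vanishes on the part of the imaginary axis outside the closed disc with diameter $[\kappa,1]$. For $0<x\le1$, its level set $\{V=I(x)\}$ in the half-plane lies on the circle with diameter $[\kappa x,1/x]$. Hence $u_S=1-V/I(1)$.

It remains to find the least $x$ for which the interior of this circle, intersected with the half-plane, lies in the image of $D_p$. The right endpoints give $x\ge m_1$. If $a>0$, the left endpoints give $x\ge a/\kappa=m_2$. If $a\le0$, they impose no condition, because $a\le\min(0,\kappa)\le\kappa x$. The least value is therefore $m$. ∎

### 3.3 Estimates for Hermite functions

Let $h_k$ be the orthonormal Hermite functions of $L^2(\mathbb R,dx)$. Thus $\sum h_k(x)z^k/\sqrt{k!}$ is a positive constant times $\exp(-x^2/2+\sqrt2xz-z^2/2)$.

**Lemma 3.** *Let $A,B$ be real with $A+B>0$, and define $\psi_k$ by*

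$$\Psi(x,z)=\exp\big(-x^2/2+\sqrt{A+B}\,xz-Bz^2/2\big)=\sum_k\psi_k(x)\frac{z^k}{\sqrt{k!}}.$$

*If $A=B$, then $\psi_k=CA^{k/2}h_k$. Otherwise, for $1\le q\le\infty$ and $k\ge1$,*

$$\|\psi_k\|_{L^q(dx)}\asymp k^{-1/4}\max(A,B)^{k/2}.$$

**Lemma 4.** *For $1\le q\le\infty$, we have $\|h_k-h_{k+2}\|_{L^q(dx)}\le C(k+1)^{\frac1{2q}-\frac14}$.*

We also use the known orders of $\|h_n\|_{L^p(dx)}$. They are the three values of $N(n)$ listed for $m_1=m_2$ in Theorem 2 (Aptekarev, Dehesa, Sánchez-Moreno and Tulyakov (2012)).

## 4. Proofs of the main results

### 4.1 Scheme of the proof

Theorems 1 and 3 follow from a deterministic statement about functions of the form

$$h=T_{s_1}g_1+T_{s_2}g_2.\tag{9}$$

**Proposition 1.** *Assume (3) for both balls.*

*(a) Let $0<\theta<\zeta(S)$. If $\|g_i\|_{\pi_i}\le2M$ and $\sup_kb_k|\langle h,P_k\rangle|/(k+1)\le\delta$, then $\|h\|_p\le C\delta^\theta$.*

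*(b) Let $\zeta(S)<\theta<1$. For every $0<\delta\le1$, there are real $g_1,g_2$ with $\|g_i\|_{\pi_i}\le M$, $h\in L^2(\mu)$, $\|Kh\|\le\delta$ and $\|h\|_p\ge c\delta^\theta$. When $\pi_i<\infty$, the function $g_i$ is a polynomial.*

*Upper bound in Theorem 3.* Let $\mathcal W$ be the union of the two balls, and put

$$Q(f')=\sup_k\frac{|y_k-b_k\langle f',P_k\rangle|}{k+1},\qquad Z=\sup_k\frac{|\xi_k|}{k+1}.$$

From a fixed sequence that is $L^2$-dense in $\mathcal W$, choose the first $\hat f$ with $Q(\hat f)\le\inf_{\mathcal W}Q+\varepsilon$. Since $Q(f)=\varepsilon Z$, part (a) applies to $\hat f-f$ with $\delta=\varepsilon(1+2Z)$. All moments of $Z$ are finite, so the risk is at most $C\varepsilon^{p\theta}$.

*Lower bound in Theorem 3.* Apply part (b) with $\delta=\varepsilon$. The hypotheses $T_{s_1}g_1$ and $-T_{s_2}g_2$ belong to $\mathcal W$. Their Kullback divergence is $\|Kh\|^2/(2\varepsilon^2)\le1/2$. The two-point bound (Tsybakov (2009), Theorem 2.2) gives

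$$R_\varepsilon(\mathcal W)\ge c\|h\|_p^p\ge c'\varepsilon^{p\theta}.$$

*Strict inequality.* Under (5), the interval $(e^{-2s_2},e^{-2s_1})$ lies in $(S\setminus\bar S_2)\cap\Delta$. Real points just to the left of $S_1$ lie in $(S\setminus\bar S_1)\cap\Delta$. Applying (8) at the points defining $\zeta(S_1)$ and $\zeta(S_2)$ completes the proof of Theorem 3.

Theorem 1 follows by taking equal balls and using Lemma 2.

### 4.2 Proof of Proposition 1(a)

It suffices to treat one component. Choose a circle $\Gamma$, concentric with $D_p$ and slightly smaller, which encloses $\bar S$ and on which $u_S>\theta$. Then choose $\eta>0$ so small that $\Gamma$ encloses $\overline{S^\eta}$ and $u^\eta>\theta$ on $\Gamma$.

By Lemma 1 and (7), $\mathcal Ch$ is holomorphic outside $\bar S$, and

$$|\mathcal Ch|\le C\quad\text{outside }S^\eta.$$

With part 2 of Lemma 1, this settles the case $\delta\ge1$.

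The constraint on the coefficients of $h$ gives $|h_k|\le\delta e^{2tk+o(k)}$. The series defining $\mathcal Ch$ therefore converges outside $\bar\Delta$. It agrees with the preceding extension outside $\bar\Delta\cup\bar S$, because the complement of this star-shaped compact set is connected. Hence

$$|\mathcal Ch|\le C\delta\quad\text{outside }\Delta^\eta\cup\bar S.$$

For $\delta<1$, the two-constants theorem gives $|\mathcal Ch|\le C\delta^{u^\eta}\le C\delta^\theta$ on $\Gamma$. Part 2 of Lemma 1 concludes the proof. ∎

### 4.3 Proof of Proposition 1(b)

In the Hermite case, we work in the even component. Let $X_i$ be the space of polynomials in the component if $\pi_i<\infty$, and the space of bounded functions in it if $\pi_i=\infty$.

Let $\Omega$ be the supremum of $\|h\|_p$ over real $g_i\in X_i$ with $\|g_i\|_{\pi_i}\le M$ and $\|Kh\|\le\delta$. It is finite by part (a), and constant functions show that $\Omega\ge c\delta$. We must prove that $\Omega\ge c\delta^\theta$.

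By continuity, we can fix $\eta>0$ and $w\in\Delta^{-\eta}\setminus\bar D_p$ with $u^{-\eta}(w)<\theta$. Use Lemma 1, homogeneity, and separation of real and imaginary parts. For all complex $g_i\in X_i$, they give

$$|\mathcal Ch(w)|\le C\|h\|_p\le C\Omega\big(\|g_1\|_{\pi_1}+\|g_2\|_{\pi_2}+\delta^{-1}\|Kh\|\big).$$

By the Hahn–Banach theorem in $L^{\pi_1}\oplus L^{\pi_2}\oplus\ell^2$, there are functionals $\Lambda_i$ and a sequence $(v_k)$ such that

$$\mathcal Ch(w)=\Lambda_1g_1+\Lambda_2g_2+\sum_kv_kb_k\langle h,P_k\rangle,\tag{10}$$

with $\|\Lambda_i\|\le C\Omega$ and $\|v\|_{\ell^2}\le C\Omega/\delta$.

By (6), the expression $H(z)=\sum_kv_kb_k\langle E_z,P_k\rangle$ is a power series near zero. It converges throughout $\Delta$, and $|H|\le C\Omega/\delta$ on the closure of $\Delta^{-\eta}$.

In (10), take $g_i=E_{e^{2s_i}z}$ and set the other function to zero. Then $h=E_z$, and (7) gives

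$$\frac1{w-z}-H(z)=\Lambda_i\big(E_{e^{2s_i}z}\big).\tag{11}$$

If $\pi_i=\infty$, this substitution is allowed for every $z\in S_i$. If $\pi_i<\infty$, it is justified for small $z$ by passing to the limit in the Taylor polynomials of $E$. In either case, both sides of (11) are holomorphic on the convex set $S_i\cap\Delta$, so the identity holds throughout that set.

Now put $\phi(z)=1-(w-z)H(z)$. By (11),

$$|\phi|\le C\Omega\quad\text{on }\overline{S^{-\eta}}\cap\Delta.$$

Since $\Omega\ge c\delta$, we also have $|\phi|\le C\Omega/\delta$ on the closure of $\Delta^{-\eta}$. The two-constants theorem gives

$$1=\phi(w)\le C\Omega\,\delta^{-u^{-\eta}(w)}\le C\Omega\,\delta^{-\theta}.\qquad∎$$

### 4.4 The logarithmic factors

Adding independent noise to the coordinates of (2) cannot decrease the minimax risk. It therefore suffices to prove Theorem 2 for $K=T_t$.

**A dilated basis.** For $a<1$, put

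$$G_{a,z}(x)=(1-a)^{-1/2}\exp\Big(\frac{x^2}2-\frac{(x-z)^2}{2(1-a)}\Big).$$

For real $z$, this is the density of $\mathcal N(z,1-a)$ with respect to $\mu$. Thus $T_vG_{a,z}=G_{e^{-2v}a,e^{-v}z}$ for $v\ge0$, and this extends analytically to complex $z$.

Fix $a\in(-1,1)$. For real $v$ with $e^{-2v}a<1$, define $e_k^v$ by

$$\sum_ke_k^v\frac{z^k}{\sqrt{k!}}=(1-a^2)^{1/4}e^{az^2/2}\,G_{e^{-2v}a,\ e^{-v}\sqrt{1-a^2}\,z}.$$

Then $T_re_k^v=e_k^{v+r}$ for $r\ge0$.

Suppose that $-1/(q-1)<e^{-2v}a<1$. Expanding the exponent shows that $e_k^v\varphi^{1/q}$ is the function $\psi_k$ of Lemma 3, up to a constant factor and a dilation which do not depend on $k$. Its parameters are

$$A=\frac{1-a^2}{a+e^{2(v-\ell_q)}}+a,\qquad B=\frac{1-a^2}{e^{2v}-a}-a.$$

With $\lambda=(1-a)/(1+a)$, these identities become

$$\frac{1-A}{1+A}=\lambda\tanh(v-\ell_q),\qquad\frac{1-B}{1+B}=\lambda^{-1}\tanh v.\tag{12}$$

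For $v=0$ and $q=2$ we have $A=B=1$, and $\|e^0_0\|_2=1$. Hence $(e_k^0)$ is an orthonormal basis of $L^2(\mu)$.

Choose $a$ so that

$$\lambda^2=\frac{\tanh(s+t)}{\tanh(s+t+\ell_\pi)},\qquad\text{and put}\qquad\tau^2=\frac{1-\sqrt\kappa}{1+\sqrt\kappa}.$$

Then $\tanh(s+t)<\lambda<\coth(s+t+\ell_\pi)$, that is, $-e^{-2(s+t+\ell_\pi)}<a<e^{-2(s+t)}$. Together with (3) and $\kappa>0$, this permits the following three uses of (12).

1. For $(v,q)=(s+t,\pi')$, we get $A=B=\tau^2$.
2. For $(v,q)=(-s-t,\pi)$, we get $A=B=\tau^{-2}$.
3. For $(v,q)=(-t,p)$, we get $\max(A,B)=\frac{1+m\sqrt\kappa}{1-m\sqrt\kappa}=\tau^{-2(1-\zeta)}$. Here $A=B$ exactly when $m_1=m_2$.

Put $\Phi_k=\tau^ke_k^{-t}$, $\rho=\frac14-\frac1{2\pi}$, and $N(0)=N(1)=1$. The third case and Lemma 3 give

$$\|\Phi_k\|_p\asymp\tau^{\zeta k}N(k).\tag{13}$$

For the rest of the proof, $n$ is an integer satisfying $n^\rho\tau^n\asymp\varepsilon$. Then $n\asymp\log(1/\varepsilon)$, and the claimed rate is of order

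$$r_n=n^\rho\tau^{\zeta n}N(n).$$

We use the elementary bound $N(k)\le CN(n)(1+|k-n|)$.

**Upper bound.** Let $f=T_sg\in W^s_\pi(M)$, and set

$$\vartheta_k=\tau^{-k}\langle T_tf,e_k^0\rangle=\tau^{-k}\langle g,e_k^{s+t}\rangle.$$

The first case above, Hölder's inequality and Lemma 4 give

$$|\vartheta_k-\vartheta_{k+2}|\le C(k+1)^\rho.\tag{14}$$

Thus $\sum\vartheta_k\Phi_k$ converges in $L^p(\mu)$. Its image under the injective operator $T_t$ is $T_tf$, so its sum is $f$.

Rotating the observations into the basis $(e_k^0)$ gives $\tilde y_k=\tau^k\vartheta_k+\varepsilon\tilde\xi_k$, with standard normal errors. Define

$$\hat\vartheta_k=\begin{cases}\tau^{-k}\tilde y_k&\text{if }k\le n+1,\\ \hat\vartheta_{k-2}&\text{if }k\ge n+2,\end{cases}\qquad\hat f=\sum_k\hat\vartheta_k\Phi_k.$$

For $k\le n+1$, the quantity $(E|\hat\vartheta_k-\vartheta_k|^p)^{1/p}$ is at most $Cn^\rho\tau^{n-k}$. For $k\ge n+2$, (14) bounds it by $Cn^\rho(k-n)^2$. Minkowski's inequality and (13) yield

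$$(E\|\hat f-f\|_p^p)^{1/p}\le Cr_n\sum_{j\ge0}(1+j)^3\big(\tau^{(1-\zeta)j}+\tau^{\zeta j}\big)\le C'r_n.$$

**Lower bound.** By (13), we can fix $j$ so large that $\|\Phi_{n+2j}\|_p\le\frac12\|\Phi_n\|_p$ for all $n$. Put

$$g=cn^\rho\big(\tau^ne_n^{-s-t}-\tau^{n+2j}e_{n+2j}^{-s-t}\big).$$

For small enough $c$, the second case above and Lemma 4 give $\|g\|_\pi\le M/2$. Moreover,

$$\|T_{s+t}g\|_2\le2cn^\rho\tau^n\le\varepsilon/2,\qquad\|T_sg\|_p\ge c'r_n.$$

If $\pi<2$, replace $g$ by a close polynomial approximation in $L^\pi(\mu)$, so that $T_sg\in L^2(\mu)$. The three bounds persist up to a factor of two, because $T_s:L^\pi\to L^p$ and $T_{s+t}:L^\pi\to L^2$ are bounded. The two-point bound for the hypotheses $0$ and $T_sg$ proves Theorem 2. ∎

*Proof of Corollary 1.* With $a=v=0$, we have $e^0_k=P_k$. Lemma 3 with $q=\pi'$ gives

$$\sup_{f\in W^s_\pi(M)}|\langle f,P_k\rangle|=Me^{-sk}\|P_k\|_{\pi'}=e^{-s_*k+o(k)}.$$

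An estimate of this coefficient based only on $y_k$ therefore has maximal squared error at least $c\min(e^{-s_*k+o(k)},\varepsilon/b_k)^2$. Take $k=\lceil\log(1/\varepsilon)/(s_*+t)\rceil$.

Finally, $e^{-2s}D_\pi$ is strictly contained in the disc $\{|z|<e^{-2s_*}\}$, whose exponent is $s_*/(s_*+t)$. The strict inequality follows from (8). ∎

### 4.5 The Jacobi limit

The substitution $x=\beta(1-y)/2$ transforms $\mu_\beta(dy)$ into the probability measure proportional to $x^\alpha(1-x/\beta)_+^\beta dx$. These densities converge to the Laguerre density and are bounded by a constant multiple of it. Their moments, orthonormal polynomials and quantiles therefore converge.

Use the increasing transport from $\mu$ to these measures to identify each $L^q(\mu_\beta)$ with $L^q(\mu)$. With consistent signs,

$$P_{k,\beta}\to P_k\quad\text{in }L^q(\mu),\qquad q<\infty,\tag{15}$$

since there is pointwise convergence and all moments are bounded. The singular values tend to $b_k=e^{-2tk}$.

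**Lower bound.** Take the polynomials $g_1,g_2$ of Proposition 1(b), with $\delta=\varepsilon$. In their finite expansions, replace $P_k$ by $P_{k,\beta}/2$. By (15), for large $\beta$ the resulting two hypotheses belong to the Jacobi balls. Their Kullback divergence is at most $1/2$, and their distance is at least $c\varepsilon^\theta$. The two-point bound applies.

**Upper bound when $p\le\min(\pi_1,\pi_2)$.** For $0\le r<1$, the kernel $\sum_kr^kP_{k,\beta}(x)P_{k,\beta}(y)$ is nonnegative (Bailey (1938)). Also,

$$(1+k/\beta)^{-2s\beta}=Ee^{-kU},$$

where $U$ has the Gamma distribution with shape $2s\beta$ and rate $\beta$. Hence $J^s_\beta$ is a symmetric Markov operator.

For $\beta\ge1$, its eigenvalues are at most $(1+k)^{-2s}$. Together with (15), this gives $J_\beta^s\to T_s$ in operator norm on $L^2$. Interpolation with $L^1$ or $L^\infty$ gives the same convergence on $L^p$.

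Let $\Omega_\beta(\delta)$ be the supremum of $\|h\|_p$ under the constraints of Proposition 1(a), with all operators, polynomials and singular values replaced by their Jacobi counterparts. Then $\Omega_\beta\le4M$.

Along any sequence $\beta\to\infty$, choose nearly extremal pairs $(g_1,g_2)$ and extract weakly convergent subsequences. The operators $T_{s_i}:L^{\pi_i}\to L^p$ are compact, so the corresponding functions $h$ converge in $L^p$ to a function of the form (9). By (15), this limit satisfies the constraints of Proposition 1(a). Consequently, for $0<\theta<\zeta(S)$,

$$\limsup_{\beta\to\infty}\Omega_\beta(\delta)\le C\delta^\theta\qquad(\delta>0).$$

The estimator of Section 4.1 has risk at most $E[\Omega_\beta(\varepsilon(1+2Z))^p]$. The reverse Fatou lemma gives $\limsup_\beta R_{\varepsilon,\beta}\le C\varepsilon^{p\theta}$.

**The case $\pi<2$.** The disc $S=e^{-2s}D_\pi$ strictly contains $S'=\{|z|<e^{-2s}\}$, and $S\setminus\bar S'$ meets $\Delta$. By (8),

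$$\zeta\le u_S(1)<u_{S'}(1)=\frac s{s+t}.$$

This completes the proof of Theorem 4. ∎

## 5. Appendix

*Proof of Lemma 3.* The case $A=B$ follows from the generating function of $(h_k)$. Suppose that $A\ne B$. Completing the square gives

$$\|\Psi(\cdot,z)\|_{L^q(dx)}=C_q\exp\big(\tfrac12A(\operatorname{Re}z)^2+\tfrac12B(\operatorname{Im}z)^2\big).\tag{16}$$

Set $R^2=k/\max(A,B)$. Since $A\ne B$, the mean of (16) over $|z|=R$ is at most $Ck^{-1/2}e^{k/2}$. Cauchy's formula and Stirling's formula give

$$\|\psi_k\|_{L^q(dx)}\le C\sqrt{k!}\,R^{-k}k^{-1/2}e^{k/2}\asymp k^{-1/4}\max(A,B)^{k/2}.$$

For the lower bound, put $\iota=1$ if $A>B$, and $\iota=i$ otherwise. Let

$$\lambda_1=(A+B)R^2/2,\qquad\lambda_2=|A-B|R^2/4.$$

Both are of order $k$, and $\lambda_1+2\lambda_2=k$. A Gaussian integral gives

$$\int\Psi(x,\iota Ry)\Psi(x,\bar\iota R)\,dx=Ce^{\lambda_1y+\lambda_2(y^2+1)}=Ce^k\,E\,y^{U_1+2U_2},$$

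where $U_1,U_2$ are independent Poisson variables with means $\lambda_1,\lambda_2$.

With probability at least $1/2$, we have $|U_2-\lambda_2|\le\sqrt{2\lambda_2}$. For large $k$, and conditionally on any such value of $U_2$, Stirling's formula bounds the probability of $U_1=k-2U_2$ below by $ck^{-1/2}$. Comparing coefficients of $y^k$ therefore gives

$$\Big|\int\psi_k(x)\Psi(x,\bar\iota R)\,dx\Big|\ge c\sqrt{k!}\,R^{-k}k^{-1/2}e^k.$$

By (16), $\|\Psi(\cdot,\bar\iota R)\|_{L^{q'}(dx)}=Ce^{k/2}$. Hölder's inequality concludes the proof. ∎

*Proof of Lemma 4.* By Hölder's inequality, it suffices to treat $q=1$ and $q=\infty$. Since $\int x^2h_k^2=k+\frac12$, the Cauchy–Schwarz inequality with weight $k+1+x^2$ gives $\|h_k\|_{L^1(dx)}\le C(k+1)^{1/4}$.

For $q=\infty$, use the equation $h_k''=(x^2-2k-1)h_k$. The function $Q_k=(h_k')^2-h_kh_k''$ has derivative $-2xh_k^2$, so it is largest at zero. The identities

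$$h_{2j}(0)^2=C4^{-j}\binom{2j}j,\qquad h_{2j+1}(0)=0,\qquad h_k'(0)=\sqrt{2k}\,h_{k-1}(0)$$

give $Q_k(0)\le C\sqrt{k+1}$. At a maximum of $|h_k'|$ we have $h_k''=0$. Hence $\sup|h_k'|\le C(k+1)^{1/4}$.

Finally,

$$h_{k+1}'=\sqrt{\tfrac{k+1}2}\,h_k-\sqrt{\tfrac{k+2}2}\,h_{k+2},$$

and the Hermite functions are uniformly bounded. It follows that

$$\sup|h_k-h_{k+2}|\le C(k+1)^{-1/4}+C(k+1)^{-1}.\qquad∎$$
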